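\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\br}{\mathsf{br}}
\newcommand{\cd}{\mathsf{cd}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Own}{\mathsf{Own}}
\newcommand{\ind}{\mathsf{ind}}

\title{Optimal Branching in Reductions from\\ Emerson-Lei Games to Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hausmann's economic later-appearance record turns Emerson-Lei objectives with $k$ colors into parity objectives while giving each memory value at most $k$ successors. We determine how far this branching can be lowered for each objective. The memory may be any finite deterministic automaton that reads sets of colors and has priorities on its transitions. We characterize the optimum by a game with $(k+1)^2$ rounds and show that comparing it with a given number is \textsc{PSpace}-complete, even for Rabin objectives. The optimum lies between $d+1$ and $2d+1$, where $d$ is the nesting depth of the obstructions to being a parity condition, and both bounds are attained. The economic record is optimal in the worst case, even against automata of arbitrary size, whereas state-minimal automata can be arbitrarily far from optimal.
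\end{abstract}

\section{Background}

Games with rich objectives are commonly solved by attaching a finite memory to the arena, so that the objective becomes a parity condition. The standard memory is the later-appearance record (LAR)~\cite{GH82}, a permutation that orders the colors by their latest visits. In Emerson-Lei games a node may carry many colors, and moving all of them to the front gives a permutation exponentially many successors. Hausmann~\cite{H24} showed that it suffices to move one color per step, which leaves $k$ successors for $k$ colors. This matters when acyclic parts (DAGs) of a game are summarized, because the number of successors governs the number of exits that a DAG has after the reduction. Hausmann and Piterman~\cite{HP24} use the construction in this way to solve obliging games.

In this work we ask how small the branching can be made if the size of the memory is unrestricted. A large automaton can spread its tests over many steps, so it is not obvious that the optimum grows with $k$, or that it is computable.

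Earlier optimality results concern other measures. The LAR has essentially optimal size in the worst case~\cite{L99}. Zielonka trees~\cite{Z98} determine the memory needed by winning strategies~\cite{DJW97}, and they yield parity automata with the fewest states and priorities for each objective~\cite{CCF21}. Closest in spirit to branching is the sensing cost of an automaton~\cite{AKK14}, the average number of signals that it reads on a random word. To our knowledge, no lower bounds on branching were known for these reductions.

Our contribution has three parts. First, we characterize the optimal branching of every objective by a finite game (Theorem~\ref{thm:game}) and show that the associated decision problem is \textsc{PSpace}-complete (Theorem~\ref{thm:pspace}). Second, we give a simple parameter that determines the optimum within a factor of two (Theorem~\ref{thm:depth}). The bound $k$ of~\cite{H24} turns out to be exact in the worst case (Theorem~\ref{thm:exact}), and minimizing states can be incompatible with minimizing branching (Theorem~\ref{thm:states}). Third, we show that the optimum is exactly the worst-case factor by which play-preserving reductions multiply the exits of a DAG (Theorem~\ref{thm:dag}). This holds for arbitrary DAGs, while the exit bound in~\cite{H24} is stated for DAGs whose paths meet at most one colored node.

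We borrow two techniques from the work on size: descending through nested closed components for lower bounds~\cite{L99,CCF21}, and cycling through the children of a tree node for upper bounds~\cite{DJW97,CCF21}.

\section{Objectives and Automata}

We first fix notation and record two facts about conflicts, which are the obstructions to being a parity condition.

\medskip
\emph{Objectives.}
Let $C$ be a set of $k\geq 1$ colors. An \emph{Emerson-Lei objective} is a Boolean formula $\varphi$ over atoms $\mathsf{Inf}(c)$ with $c\in C$, interpreted over infinite sequences of subsets of $C$. The \emph{value} $\varphi(D)$ of $D\subseteq C$ is the truth value of $\varphi$ when exactly the colors in $D$ occur infinitely often. Accordingly, $D$ is \emph{accepting} or \emph{rejecting}. Two sets $X,Y\subseteq C$ \emph{conflict} if
\[
\varphi(X)=\varphi(Y)\neq\varphi(X\cup Y).
\]
Sets that are comparable under inclusion never conflict.

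A \emph{Rabin objective} is given by pairs $(M,G)$ of subsets of $C$. A set $D$ is accepting if $D\subseteq M$ and $D\cap G\neq\emptyset$ for some pair. The rejecting sets of a Rabin objective are closed under union, so they take part in no conflict. \emph{Streett objectives} are the negations of Rabin objectives.

\medskip
\emph{Automata.}
An \emph{automaton for $\varphi$} has a finite set $Q$ of states, all reachable from an initial state, transitions $\delta:Q\times 2^C\to Q$, and priorities $\Omega:Q\times 2^C\to\mathbb N$. We require that a sequence satisfies $\varphi$ if and only if the largest priority occurring infinitely often in its run is even. As in~\cite{H24}, priorities may depend on both the memory value and the current colors. The \emph{branching} of the automaton is
\[
\max_{q\in Q}\,|\{\delta(q,a)\mid a\subseteq C\}|,
\]
and $\br(\varphi)$ is the least branching of an automaton for $\varphi$.

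The economic LAR~\cite{H24} has the permutations of $C$ as states. On a nonempty letter $a$ it moves the right-most color of $a$ to the front, and on $\emptyset$ it stays. Hence $\br(\varphi)\leq k$.

The \emph{color set} of a nonempty closed walk is the union of its letters. We write $L(q)$ for the family of color sets of closed walks through $q$. The following criterion is known~\cite{BKS10,CCF21}; we include its short proof.

\begin{lemma}\label{lem:type}
Consider a finite directed multigraph whose edges carry subsets of $C$. Its edges can be given priorities such that the parity condition agrees with $\varphi$ on all infinite paths if and only if no family $L(q)$ contains a conflict. In that case, priorities $0,\dots,k+1$ suffice.
\end{lemma}
\begin{proof}
The edges that an infinite path uses infinitely often are those of a closed walk, so it is enough to consider closed walks.
\begin{itemize}
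\item[$\Rightarrow$] The largest priority on the concatenation of two closed walks is the largest priority on one of them.
\item[$\Leftarrow$] Edges between strongly connected components get priority $0$. Consider a component with color set $D$, and call a closed walk in it \emph{opposite} if its color set has value different from $\varphi(D)$. Gluing two opposite walks at a common vertex gives an opposite walk. So in the subgraph formed by all opposite walks, each component is traversed completely by one opposite walk. Its color set therefore has the other value and is a proper subset of $D$. Treat these components recursively. Give all remaining edges the priority in $\{|D|,|D|+1\}$ that is even if and only if $D$ is accepting. It exceeds the priorities assigned recursively, and every closed walk through such an edge has value $\varphi(D)$.\qedhere
\end{itemize}
\end{proof}

\emph{Zielonka Branches.}
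Following~\cite{Z98}, a \emph{Z-child} of $N\subseteq C$ is a maximal subset of $N$ whose value differs from $\varphi(N)$. Two facts follow directly from maximality.
\begin{itemize}
\item[(Z1)] A subset of $N$ that is contained in no Z-child of $N$ has value $\varphi(N)$.
\item[(Z2)] Let $N'$ be a Z-child of $N$. If $D\subseteq N$, $D\not\subseteq N'$ and $\varphi(D)\neq\varphi(N)$, then $D$ and $N'$ conflict. In particular, distinct Z-children of $N$ conflict.
\end{itemize}
A \emph{branch from $A$} is a sequence $A=N_0,N_1,\dots,N_s$ with $s\geq 0$ in which each $N_{i+1}$ is a Z-child of $N_i$. Its \emph{side sets} are all Z-children of $N_s$ and, for $i<s$, the Z-children of $N_i$ other than $N_{i+1}$.

\begin{lemma}\label{lem:branch}
Let $N_0,\dots,N_s$ be a branch from $A$, and let $D\subseteq A$ be contained in no side set. If $D'\subseteq A$ conflicts with none of $N_1,\dots,N_s$, then $D'$ does not conflict with $D$. In particular, $D$ conflicts with no $N_i$.
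\end{lemma}
\begin{proof}
Let $i$ and $j$ be maximal with $D\subseteq N_i$ and $D'\subseteq N_j$. Neither $D$ nor $D\cup D'$ is contained in a side set. So (Z1) gives $\varphi(D)=\varphi(N_i)$ and $\varphi(D\cup D')=\varphi(N_{\min(i,j)})$. If $j\geq i$, then $\varphi(D\cup D')=\varphi(D)$. If $j<i$, then (Z2), applied to $N_{j+1}$, gives $\varphi(D')=\varphi(N_j)=\varphi(D\cup D')$.
\end{proof}

\section{A Game for Branching}

In this section we characterize $\br(\varphi)$ by a game that does not mention automata.

\begin{definition}
The \emph{banning game} is played by Spoiler and Builder. In round $j$, Spoiler \emph{lists} a set $D_j\subseteq C$. Builder then either \emph{keeps} $D_j$ or \emph{bans} a color $x\in D_j$. This ban is \emph{covered} by round $i$ if $i<j$ and $x\notin D_i$.

The \emph{cost} of a finite play is the least number of rounds that together cover all bans. It is $\infty$ if some ban cannot be covered or if two kept sets conflict. Builder \emph{achieves $r$} if he has a strategy under which every finite play has cost at most $r$.
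\end{definition}

Intuitively, Spoiler restricts the input to the colors in $D_j$. Builder either lets the automaton stay in its current part, or names a color that makes it leave. The covering rounds are the tests that one state must perform to notice all banned colors.

\begin{lemma}\label{lem:lower}
If $\br(\varphi)\leq r+1$, then Builder achieves $r$.
\end{lemma}
\begin{proof}
Take an automaton for $\varphi$ with branching at most $r+1$. Say that $D$ \emph{enables} a pair $(q,q')$ of states if $\delta(q,a)=q'$ for some $a\subseteq D$. Let $H_j$ be the graph of all pairs that are enabled by each of $D_1,\dots,D_j$, possibly through different letters. Every $H_j$ contains all pairs $(q,\delta(q,\emptyset))$.

Builder maintains sets $Q=S_0\supseteq S_1\supseteq\cdots$, where $S_j$ is a bottom strongly connected component of $H_j$ for $j\geq1$. This is possible because no edge of $H_j$ leaves $S_{j-1}$. He keeps $D_j$ if for every $x\in D_j$ there is $q\in S_j$ with $(q,\delta(q,\{x\}))\in H_j$. Otherwise he bans an $x\in D_j$ for which there is no such $q$.

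Consider the play after $n$ rounds, and fix $q\in S_n$. Suppose that $D_j$ was kept. Then $S_j$ has a closed walk in $H_j$ through $q$ that takes a step with letter $\{x\}$ for each $x\in D_j$. All its other steps can be taken with letters contained in $D_j$. So $D_j\in L(q)$, and by Lemma~\ref{lem:type} no two kept sets conflict.

For each successor $q'$ of $q$ with $(q,q')\notin H_n$, select the first round whose set does not enable $(q,q')$. The successor $\delta(q,\emptyset)$ is not of this kind, so at most $r$ rounds are selected. Suppose that $x$ was banned in round $j$, and put $q'=\delta(q,\{x\})$. Since $q\in S_j$, we have $(q,q')\notin H_j$, so a round $i\leq j$ is selected for $q'$. As $D_i$ does not enable $(q,q')$, we have $x\notin D_i$. In particular $i\neq j$, and round $i$ covers the ban.
\end{proof}

For the converse we build automata from trees. We write $h\preceq h'$ if $h$ lies on the path from the root to $h'$, endpoints included.

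\begin{definition}
A \emph{schedule of width $r$} is a finite ordered tree with the following data. Each node $h$ has a set $A(h)\subseteq C$. Each non-root node has a \emph{label} $\lambda(h)\subseteq C$. Each leaf $\ell$ \emph{watches} at most $r$ non-root nodes $g\preceq\ell$. Putting
\[
\Own(h)=\{D\subseteq A(h)\mid D\not\subseteq\lambda(g)\text{ for every child $g$ of }h\},
\]
we require:
\begin{itemize}
\item[(S1)] If $\ell$ is a leaf, $h\preceq\ell$ and $x\in C\setminus A(h)$, then $\ell$ watches some $g\preceq h$ with $x\notin\lambda(g)$.
\item[(S2)] If $h\preceq h'$, then no set in $\Own(h)$ conflicts with a set in $\Own(h')$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:schedule}
The leaves of a schedule of width $r$ carry an automaton for $\varphi$ with branching at most $r+1$.
\end{lemma}
\begin{proof}
At leaf $\ell$ and on letter $a$, the automaton stays if $a\subseteq\lambda(g)$ for all watched nodes $g$. Otherwise it \emph{fires} the topmost watched node $g$ with $a\not\subseteq\lambda(g)$. It then moves to the left-most leaf below the cyclically next sibling of $g$, which is $g$ itself if $g$ is an only child. The branching is at most $r+1$.

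Consider a closed walk through $\ell$ with color set $D$. If it fires no node, put $h=\ell$. Otherwise, let $t$ be the least depth of a fired node, and let $h\preceq\ell$ have depth $t-1$. The walk stays below $h$ and fires no node $g\preceq h$, so (S1) gives $D\subseteq A(h)$. If $h$ is not a leaf, then one of its children is fired. The walk passes between children of $h$ only by firing one and moving on to the next. Since it is closed, it fires all of them, and so $D$ is contained in none of their labels. In both cases $D\in\Own(h)$.

By (S2), $L(\ell)$ contains no conflict. Lemma~\ref{lem:type} now provides priorities. We choose any initial leaf and discard the unreachable ones.
\end{proof}

\begin{thm}\label{thm:game}
For every objective $\varphi$ with $k$ colors and every $r\geq0$, the following are equivalent.
\begin{enumerate}
\item $\br(\varphi)\leq r+1$.
\item Builder achieves $r$.
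\item Builder can keep the cost at most $r$ during the first $(k+1)^2$ rounds.
\item There is a schedule of width $r$ with at most $2^{k(k+1)^2}$ leaves.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:lower} and~\ref{lem:schedule}, it remains to derive 4 from 3. The nodes of the schedule are plays that follow Builder's strategy, and the root is the empty play. Let $\lambda(h)$ be the last set listed in $h$, and let $A(h)$ be the set of colors not banned in $h$. Let $N_0,\dots,N_s$ be the longest branch from $A(h)$ such that $N_1,\dots,N_s$ were kept in $h$. It is unique by (Z2). The children of $h$ extend $h$ by one round, in which Spoiler lists
\begin{itemize}
\item a Z-child of $N_s$, or
\item a subset of $A(h)$ that conflicts with a set kept in $h$.
\end{itemize}
If Builder answers with a ban, then $A(h)$ shrinks. If he keeps the set, then it is of the first kind, so $A(h)$ is unchanged and the branch gets longer. Thus $(k-|A(h)|,s)\in\{0,\dots,k\}^2$ increases lexicographically, and the tree has depth less than $(k+1)^2$. Each node has at most $2^k$ children.

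Each leaf watches the nodes corresponding to at most $r$ rounds that cover its bans. This gives (S1). For (S2), let $h\preceq h'$, $D\in\Own(h)$ and $D'\in\Own(h')$. By (Z2), every side set of the branch of $h$ labels a child of $h$, so $D$ is contained in no side set. We have $D'\subseteq A(h')\subseteq A(h)$. Moreover, $D'$ conflicts with no set kept in $h'$, since otherwise it would label a child of $h'$. In particular it conflicts with none of $N_1,\dots,N_s$, and Lemma~\ref{lem:branch} applies.
\end{proof}

For $A\subseteq C$, let $\val(A)$ be the least $r$ that Builder achieves when Spoiler lists only subsets of $A$. This is monotone in $A$, and $\br(\varphi)=\val(C)+1$. We use three rules to bound it.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item If $B\subseteq A$ and all conflicts between subsets of $A$ are between subsets of $B$, then $\val(A)=\val(B)$.
\item Suppose that $c$ rounds of a play of finite cost cover all its bans, and let $B$ be the intersection of the sets listed in these rounds. If no kept set conflicts with a subset of $B$, then Builder can continue with total cost at most $c+\val(B)$. We say that he \emph{confines} the play to $B$.
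\item If $A$ has no Z-child, then $\val(A)=0$. If it has exactly one Z-child $N$, then $\val(A)=\val(N)$. Otherwise $\val(A)\leq1+\max_N\val(N)$, where $N$ ranges over its Z-children.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, Builder keeps all sets not contained in $B$ and follows his strategy for $B$ in the other rounds. For 2, he starts his strategy for $B$ afresh on subsets of $B$, and answers any other set by banning a color outside $B$. One of the $c$ rounds covers that ban. For 3, note that by (Z1) a set contained in no Z-child of $A$ conflicts with no subset of $A$. This and item 1 settle the first two cases. In the third, Builder keeps all sets up to and including the first one that is contained in a Z-child, and then confines the play to that set.
\end{proof}

\section{Branching and Nested Conflicts}

In this section we estimate $\br(\varphi)$ by a parameter that involves no alternation, and we compute it for some standard objectives.

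\begin{definition}
The \emph{conflict depth} $\cd(\varphi)$ is the largest $d$ for which there are conflicts $(X_1,Y_1),\dots,(X_d,Y_d)$ with $X_{i+1}\cup Y_{i+1}\subseteq X_i\cap Y_i$ for all $i<d$.
\end{definition}

\begin{thm}\label{thm:depth}
If $d=\cd(\varphi)$, then $d+1\leq\br(\varphi)\leq 2d+1$. Branching at most $2d+1$ is possible with at most $4^k\,k!$ states.
\end{thm}
\begin{proof}
For the lower bound, Spoiler lists $X_1,Y_1,\dots,X_d,Y_d$. To keep the cost finite, Builder must ban a color in round $2i-1$ or $2i$, for each $i$. This color belongs to all sets listed before round $2i-1$, so only round $2i-1$ can cover the ban. The cost is therefore at least $d$.

For the upper bound we build a schedule in which every node $h$ carries a branch from $A(h)$. The root carries the branch consisting of $C$ alone. A node with branch $N_0,\dots,N_s$ has two kinds of children.
\begin{itemize}
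\item For each Z-child $N$ of $N_s$, it has an \emph{extension} with label $N$ and branch $N_0,\dots,N_s,N$.
\item For each set $B$ of the form $N_s\cap Y$, where $1\leq i\leq s$ and $Y\neq N_i$ is a Z-child of $N_{i-1}$, it has one \emph{restart}. Its label is $B\cup(C\setminus N_s)$, and its branch consists of $B$ alone.
\end{itemize}
Each leaf watches all restarts on its path and their parents.

The parent of a restart has $s\geq1$, so it is an extension with label $N_s$. The two labels intersect in $B$, which gives (S1). A restart also comes with a conflict $(N_i,Y)$ between subsets of $N_0$, and $B\subseteq N_i\cap Y$. Hence a path has at most $d$ restarts, the tree is finite, and the width is at most $2d$.

Every side set of the branch of a node $h$ is contained in the label of a child of $h$. So sets in $\Own(h)$ are contained in no side set. Let $h\preceq h'$ and $D'\in\Own(h')$. By Lemma~\ref{lem:branch}, (S2) follows once we show that $D'$ conflicts with no member of the branch $N_0,\dots,N_s$ of $h$. If a restart occurs after $h$ on the path to $h'$, this holds because $D'\subseteq N_s$. Otherwise the branch of $h'$ extends that of $h$, and it holds by the last claim of Lemma~\ref{lem:branch}, applied at $h'$.

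Finally, a node is determined by the kinds of the nodes on its path and the last sets of their branches. These sets form a decreasing chain, so they are prefixes of one permutation of $C$. Extensions decrease the set strictly, and every restart follows an extension. So for each size $0,\dots,k-1$ there is at most one extension and at most one restart, in this order. This leaves at most $4^k\,k!$ possibilities.
\end{proof}

\begin{thm}\label{thm:exact}
\begin{enumerate}
\item The objective that accepts the sets of even size has $\br(\varphi)=k$. Hence the branching of the economic LAR is optimal in the worst case.
\item For $n\geq 1$, the Rabin objective $\bigvee_{i=1}^n(\neg\mathsf{Inf}(f_i)\wedge\mathsf{Inf}(g_i))$ over $2n$ distinct colors has $\br(\varphi)=n$. The same holds for the Streett objective that negates it.
\item For every $d\geq1$, both bounds of Theorem~\ref{thm:depth} are attained.
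\end{enumerate}
\end{thm}
\begin{proof}
For 1, let $A$ be the current set of unbanned colors. While $|A|\geq2$, Spoiler lists $A\setminus\{x\}$ for some $x\in A$. If this set is kept, she lists $A\setminus\{y\}$ for another $y\in A$. The two sets conflict, so Builder must ban a color. In this way $k-1$ distinct colors are banned. Each listed set omits just one color that is unbanned at that time, so each round covers at most one ban. Hence $\br(\varphi)\geq k$.

For 2, put $C_J=\{f_i,g_i\mid i\in J\}$. Spoiler plays in the same way with the sets $C_J\setminus\{f_i\}$ for $i\in J$, where $J$ consists of the indices with no banned color. This forces $n-1$ bans, and again each round covers at most one. Conversely, the Z-children of $C_J$ are the sets $C_J\setminus\{f_i\}$ for $i\in J$, and the only Z-child of $C_J\setminus\{f_i\}$ is $C_{J\setminus\{i\}}$. Lemma~\ref{lem:rules} gives $\val(C_J)\leq|J|-1$ for $J\neq\emptyset$. Negation does not change the conflicts.

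For 3, a conflict satisfies $|X\cap Y|\leq|X\cup Y|-2$, so $\cd(\varphi)\leq k/2$. Item 1 with $k=2d+1$ therefore attains the upper bound. For the lower bound, put $C_i=\{a_j,b_j\mid i\leq j\leq d\}$ and $C=C_1$. Accept $\emptyset$ and every set that contains both colors of the first pair $\{a_j,b_j\}$ that it meets. The Z-children of $C_i$ are $C_i\setminus\{a_i\}$ and $C_i\setminus\{b_i\}$. They intersect in $C_{i+1}$, which is the only Z-child of each. So $\cd(\varphi)\geq d$, and $\val(C)\leq d$ by Lemma~\ref{lem:rules}.
\end{proof}

Additional states can be essential for small branching.

\begin{thm}\label{thm:states}
For every $n\geq2$ there is an objective with $3n$ colors and $\br(\varphi)\leq3$ for which every automaton with the minimal number of states has branching $n+1$.
\end{thm}
\begin{proof}
For $1\leq j\leq n$, take colors $e_j,y_j,g_j$ of \emph{rank} $0$, $2j-1$ and $2j$, respectively. Put $Y_j=\{e_j,y_j\}$. A set is accepting if its maximal rank is even or it is contained in some $Y_j$. Rejecting sets are closed under union, so every conflict involves an accepting set of odd maximal rank, that is, some $\{y_j\}$ or $Y_j$. The two sets of a conflict thus share at most one color. Hence $\cd(\varphi)\leq1$ and $\br(\varphi)\leq3$.

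There is an automaton with states $q_0,\dots,q_n$. It moves from $q_0$ to $q_j$ on letters of maximal rank $2j-1$, returns from $q_j$ to $q_0$ on letters not contained in $Y_j$, and otherwise stays. The sets $\{y_j\}$ and $Y_j$ lie in $L(q)$ only for $q=q_j$. An accepting set in $L(q_j)$ is either contained in $Y_j$, or contains $y_j$ and has even maximal rank. So there are no conflicts, and Lemma~\ref{lem:type} applies.

Now take any automaton for $\varphi$. Let $R_j$ be the set of colors of rank at most $2j$. Choose $S_n\supseteq\dots\supseteq S_0$ such that $S_j$ is a bottom strongly connected component for the letters contained in $R_j$. Then $R_j\in L(q)$ for all $q\in S_j$. For $j\geq 1$, reading $Y_j$ repeatedly within $S_j$ leads to a state $q_j$ with $Y_j\in L(q_j)$. Since $Y_j$ conflicts with $R_{j-1}$, we have $q_j\notin S_{j-1}$. So $n+1$ states are needed, and in a minimal automaton $S_j=\{q_0,\dots,q_j\}$ for a suitable $q_0$.

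Suppose that $\delta(q_0,\{y_j\})\in S_{j-1}$ in a minimal automaton. Reading $\{e_j\}$ repeatedly from there leads to a state $q\in S_{j-1}$ with $\{e_j\}\in L(q)$. As $\{e_j\}$ conflicts with $Y_i$ for $i\neq j$, we have $q=q_0$. But then $Y_j\in L(q_0)$, which conflicts with $R_{j-1}\in L(q_0)$. Hence $\delta(q_0,\{y_j\})=q_j$ for all $j\geq1$, and also $\delta(q_0,\emptyset)=q_0$.
\end{proof}

\section{Computing the Optimal Branching}

Lower bounds on the conflict depth have short certificates. In this section we show that the exact branching has none, unless $\textsc{NP}=\textsc{PSpace}$.

\begin{thm}\label{thm:pspace}
Given an Emerson-Lei formula $\varphi$ and a number $b$, deciding whether $\br(\varphi)\leq b$ is \textsc{PSpace}-complete. Hardness holds already for Rabin objectives given by their pairs.
\end{thm}
\begin{proof}
The game in item 3 of Theorem~\ref{thm:game} can be searched in polynomial space. For hardness, let $\Phi$ be a closed prenex quantified Boolean formula whose matrix is the disjunction of a set $T$ of \emph{terms}, that is, conjunctions of literals. Truth of such formulas is \textsc{PSpace}-complete~\cite{SM73}. Let $T_p$ be the set of terms that contain the literal $p$.

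In quantifier order, we allot one \emph{level} to each existential variable and two consecutive levels to each universal variable. Number these levels $1,\dots,n$ and add a final level $n+1$. The colors are the terms and the following \emph{markers} of level $i$: the colors $a_i^0,a_i^1$ for $i\leq n+1$, and $g_i$ for $i\leq n$. Let $C_i$ consist of all terms and all markers of level at least $i$. Put $G_i=\{g_i\}$ for $i\leq n$, and $G_{n+1}=T$. The Rabin pairs are $(M_i^\beta,G_i)$ for $i\leq n+1$ and $\beta\in\{0,1\}$, where
\[
M_i^\beta=C_i\setminus(\{a_i^{1-\beta}\}\cup K_i^\beta)
\]
and the sets $K_i^\beta$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
level $i$ & $K_i^0$ & $K_i^1$\\
\hline\hline
level of an existential variable $z$ & $T_z$ & $T_{\neg z}$\\
first level of a universal variable $z$ & $\emptyset$ & $T_{\neg z}\cup\{g_{i+1}\}$\\
second level of a universal variable $z$ & $T_z$ & $T_z$\\
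final level & $\emptyset$ & $\emptyset$\\
\hline
\end{tabular}
\end{center}
A set accepted by $(M_i^\beta,G_i)$ has \emph{type} $(i,\beta)$ and level $i$. Subsets of $C_i$ that contain both $a_i^0$ and $a_i^1$ are rejecting. Hence:
\begin{equation}\label{eq:conf}
\text{a set of type $(i,0)$ containing $a_i^0$ conflicts with every set of type $(i,1)$ containing $a_i^1$.}
\end{equation}
We show that $\Phi$ is true if and only if $\val(C)\geq n+1$. This suffices, since \textsc{PSpace} is closed under complement.

\begin{itemize}
\item[$\Rightarrow$]
To \emph{offer} a set $M$, Spoiler lists $M$ without the terms banned so far, and she repeats this as long as Builder answers by banning a term. An offer thus ends with a kept set or with the ban of a marker. Spoiler treats the levels in order. At level $i$ she offers $M_i^\beta$. If this ends with a kept set, she then offers $M_i^{1-\beta}$. At an existential level, $\beta$ is the truth value that a winning strategy for $\Phi$ gives to the variable, given the values of the earlier variables. At all other levels $\beta=0$. The values of universal variables are defined below.

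We may assume that the cost stays finite. By~\eqref{eq:conf}, Builder bans a marker $x$ at each level $i\leq n$. It has level at least $i$, and it must be missing from an earlier offer. The table leaves two possibilities.
\begin{enumerate}
\item[(a)] $x=a_i^{1-\beta}$. Only rounds of the offer of $M_i^\beta$ cover this ban.
\item[(b)] $x=g_i$, and $i$ is the second level of a universal variable. Only rounds of the offer of $M_{i-1}^1$ cover this ban.
\end{enumerate}
We \emph{charge} the offer named here to level $i$. Distinct levels are charged distinct offers. We set a universal variable to true if (b) occurs at its second level, and to false otherwise. By the table, every term missing from the set $M$ of a charged offer is false under the resulting assignment.

Some term $t$ is true under this assignment. Suppose that $t$ is banned at some point. A round covering this ban belongs to the offer of a set without $t$, which is not charged. So the cost is at least $n+1$. If $t$ is never banned, then all sets listed at level $n+1$ contain it. Then~\eqref{eq:conf} forces case (a) at that level too, and again the cost is at least $n+1$.

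\item[$\Leftarrow$]
We assume that $\Phi$ is false and show $\val(C)\leq n$. For $U\subseteq T$, put $v_i(U)=\val((C_i\setminus T)\cup U)$.

Let $D$ have level $i\leq n$. Its subsets that contain $g_i$ are accepting, so they conflict with no subset of $D$. Its other accepting subsets lie in $C_{i+1}$. If $i<n$ and $g_{i+1}\notin D$, they even lie in $C_{i+2}$. By Lemma~\ref{lem:rules},
\begin{equation}\label{eq:drop}
\val(D)\leq v_{i+1}(D\cap T),\qquad
\val(D)\leq v_{i+2}(D\cap T)\ \text{ if $i<n$ and $g_{i+1}\notin D$.}
\end{equation}
Sets $D$ of level $n+1$ have $\val(D)=0$, as their accepting subsets are closed under union.

Builder's \emph{simple strategy} keeps all sets up to and including the first accepting set $D$, and then confines the play to $D$. Its cost is at most $1+\val(D)$. By downward induction on $i$, this and~\eqref{eq:drop} give
\begin{equation}\label{eq:crude}
\val(D)\leq n+1-i\ \text{ for all $D$ of level $i$},\qquad v_i(T)\leq n+2-i.
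\end{equation}

Now let $i$ be the first level of a variable $z$, or $i=n+1$. Fix values of the earlier variables under which the rest of $\Phi$ is false, and let $U$ be the set of terms that these values do not falsify. We show $v_i(U)\leq n+1-i$ by downward induction; the case $i=1$ is our claim. For $i=n+1$ we have $U=\emptyset$, so there are no accepting sets.

If $z$ is existential, Builder uses the simple strategy. If $D$ has level above $i$, then $\val(D)\leq n-i$ by~\eqref{eq:crude}. If $D$ has type $(i,\beta)$, then $\val(D)\leq v_{i+1}(U\setminus K_i^\beta)\leq n-i$ by induction.

If $z$ is universal, Builder keeps rejecting sets and sets of type $(i,0)$ until some other set $D$ is listed. None of these kept sets conflicts with a subset of $M_i^0$. There are three cases.
\begin{enumerate}
\item $D$ has level above $i$. Then $D\subseteq M_i^0$, and $\val(D)\leq n-i$ by~\eqref{eq:crude}. Builder keeps $D$ and confines the play to it.
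\item $D$ has type $(i,1)$ and is the first accepting set. Then $\val(D)\leq v_{i+2}(T)\leq n-i$ by~\eqref{eq:drop} and~\eqref{eq:crude}. Again Builder keeps $D$ and confines the play to it.
\item $D$ has type $(i,1)$, and a set $X$ of type $(i,0)$ was kept. As $D$ does not have type $(i,0)$, it contains $a_i^1$. Builder bans $a_i^1$, which is covered by the round of $X$.

If setting $z$ to true leaves $\Phi$ false, he confines the play to $X\cap D$. By~\eqref{eq:drop} and induction, the cost is at most $2+v_{i+2}(U\setminus T_{\neg z})\leq n+1-i$.

Otherwise setting $z$ to false leaves $\Phi$ false, and he confines the play to $X$. The cost is at most $1+v_{i+1}(U)$. We bound $v_{i+1}(U)$ by the simple strategy, with first accepting set $D'$. If $D'$ has level $i+1$, then $\val(D')\leq v_{i+2}(U\setminus T_z)\leq n-1-i$. At higher levels the same bound holds by~\eqref{eq:crude}. So $v_{i+1}(U)\leq n-i$, as required.\qedhere
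\end{enumerate}
\end{itemize}
\end{proof}

\section{Exits of DAG Sub-structures}

In this section we return to games and show that $\br(\varphi)$ is exactly the price that DAGs pay in a reduction to parity.

Let $G$ be a finite game with node set $V$, coloring $\gamma:V\to2^C$ and objective $\varphi$. As in~\cite{H24}, a \emph{DAG} is a set $W\subseteq V$ that contains no cycle, and the nodes outside $W$ are \emph{real}. An \emph{exit} of a real node $v$ is a real node reachable from $v$ by a nonempty path whose inner nodes lie in $W$. We model reductions by the locally bijective morphisms of~\cite{CCF21}, which allow the memory to depend on the arena.

\begin{definition}
A \emph{parity unfolding} of $G$ is a finite parity game $P$, with priorities on moves, together with a surjection $\rho$ from its nodes to $V$. We require that $\rho$ preserves the owners of nodes and the winners of plays, and that it maps the successors of each node $x$ bijectively to the successors of $\rho(x)$. We equip $P$ with the DAG $\rho^{-1}(W)$. The \emph{exit factor} of $P$ is the largest number of exits of one real node that have the same image under $\rho$.
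\end{definition}

The nodes $x$ and $\rho(x)$ have the same winner. Priorities can be moved to nodes by subdividing moves with new DAG nodes, which does not affect exits.

\begin{thm}\label{thm:dag}
Every finite game with objective $\varphi$ and any DAG has a parity unfolding with exit factor at most $\br(\varphi)$. For every $\varphi$, there is such a game with a single real node in which every parity unfolding has exit factor at least $\br(\varphi)$.
\end{thm}
\begin{proof}
Put $b=\br(\varphi)$, and take the automaton of a schedule of width $b-1$ (Theorem~\ref{thm:game}). Number the nodes watched by a state $q$ from the top, starting at $1$. Let $\ind_q(a)$ be the number of the node that $a$ fires, or $b$ if it fires none. Then $\delta(q,a)$ depends only on $q$ and $\ind_q(a)$, and
\[
\ind_q(a\cup a')=\min(\ind_q(a),\ind_q(a')).
\]
We freeze the state inside the DAG and record only this minimum. The nodes of $P$ are the triples $(u,q,i)$ with $i$ in the range of $\ind_q$, where $i=b$ if $u$ is real. For a move from $u$ to $u'$ in $G$, put $i'=\min(i,\ind_q(\gamma(u)))$. If $u'\in W$, then $(u,q,i)$ moves to $(u',q,i')$. Otherwise it moves to $(u',\delta(q,a),b)$, where $a$ is any letter with $\ind_q(a)=i'$. So between consecutive real nodes the automaton takes one step, on the union of the colors passed. The exit factor is at most $b$.

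A closed walk through $(u,q,i)$ visits a real node with state $q$. Cutting the walk at its real nodes gives a closed walk of the automaton through $q$ with the same color set. As $L(q)$ contains no conflict, Lemma~\ref{lem:type} provides priorities for $P$.

For the lower bound, take one uncolored real node $v$. For each $a\subseteq C$, add a DAG node $w_a$ with colors $a$ and moves $v\to w_a\to v$. In any parity unfolding, the lifts of these paths define transitions on $\rho^{-1}(v)$. Give each transition the larger of its two priorities. The part reachable from any state is an automaton for $\varphi$, and its branching is at most the exit factor.
\end{proof}

\section{Conclusion}

We have characterized the least branching of a deterministic parity automaton for every Emerson-Lei objective, settled the complexity of computing it, and identified it with the growth of DAG exits under parity unfoldings. The economic LAR cannot be improved in the worst case, but objectives of small conflict depth admit much smaller branching. Our constructions may use more states than the LAR, so they do not by themselves give faster game solving. It remains open whether the exact optimum, which we reach with $2^{\mathcal O(k^3)}$ states, can always be reached with $2^{\mathcal O(k\log k)}$ states.

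\end{document}
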